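# LOCAL LIKELIHOOD ESTIMATION WITH MULTIPLE COVARIATES

Claude

*Autonomous unpublished manuscript*

## Abstract

With several covariates, local likelihood estimates are computed by *backfitting*: each component of an additive model is refitted in turn while the others are held fixed. Tibshirani (1984) introduced this procedure, established asymptotic normality for one covariate, and left the convergence of backfitting open.

We extend his theorem to any fixed number of covariates, without changing the algorithm. We assume an exponential family with canonical link and natural parameter space $\mathbb R$, Hölder continuous components, a positive Lipschitz covariate density on the unit cube, and deterministic spans of a common order $k$. The dependence among the covariates is not otherwise restricted.

If $k/\log n\to\infty$ and $k/n\to0$, then with probability tending to one the centred iterates, started from zero, converge geometrically to a uniformly consistent estimate. In the logistic model the order $\log n$ cannot be lowered.

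If also $k/\log^2n\to\infty$, and the smoothing bias is at most of the order of the standard error, the estimated components are asymptotically normal and independent at interior points. Each has the variance it would have if the other components were known.

# Chapter 1

# Introduction

Suppose that a binary response is recorded together with three covariates, and that its logit is a sum of three unknown curves. To estimate the first curve, we hold the other two fixed and fit a logistic line to the $k$ observations around each value of the first covariate. We do the same for the second and third curves, and then begin again. This is the procedure of Tibshirani (1984, Section 2.15).

For one covariate, his main theorem (equation (5.13) there) says that the estimate is asymptotically normal with the variance of a maximum likelihood estimate based on $k$ observations. For several covariates there are two new questions. Does the cycle settle down? If it does, is the theorem still true of its limit?

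Neither answer is immediate. The local fits do not maximize a common objective function, so a step need not improve anything. Also, when $k$ is smaller than $\sqrt n$, a window for one covariate and a window for another usually share no observations. The usual comparison with population conditional expectations, which rests on consistent estimation of bivariate densities, is then unavailable. Such spans are needed for components of Hölder smoothness below $1/2$.

Under the assumptions of Section 3.2, we prove convergence for $\log n\ll k\ll n$. We prove asymptotic normality when in addition $k\gg\log^2n$ and the bias does not dominate. To our knowledge these are the first results of this kind for ordinary local likelihood backfitting that need neither weakly dependent covariates nor a consistent starting value. They also appear to be the first for kernel backfitting to reach spans below $\sqrt n$.

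Chapter 2 defines the estimate. Chapter 3 reviews earlier work, states the results and proves them. Chapter 4 lists what remains open.

# Chapter 2

# Local Likelihood Backfitting— A description

## 2.1. The Model.

We observe independent copies $(X_r,Y_r)$, $r=1,\dots,n$, of $(X,Y)$, where $X\in[0,1]^p$. Given $X$, the response has density $\exp\{y\theta-b(\theta)\}$ with respect to a fixed measure, and
$$\theta=\theta(X)=\theta_0+\sum_{j=1}^p s_j(X_j),\qquad \int_0^1s_j=0. \tag{2.1}$$
We write $X_{rj}$ for coordinate $j$ of $X_r$. We put $\theta_r=\theta(X_r)$, $\varepsilon_r=Y_r-b'(\theta_r)$, $v(X)=b''(\theta(X))$ and $v_r=v(X_r)$.

## 2.2. The Algorithm.

Covariate $j$ has span $k_j=2m_j+1$. Let $k=\min_jk_j$ and $h=k/n$. The *window* $N_j(x)$ consists of the $m_j$ observations whose $j$th coordinates are nearest below $x$, the $m_j$ nearest above, and any observation with $X_{rj}=x$. Fewer are taken if an end of the sample is reached. At data points these are Tibshirani's symmetric nearest neighborhoods.

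Put $z_r=z_r(x)=(1,(X_{rj}-x)/h)^T$. Given offsets $o\in\mathbb R^n$, let $\hat\beta$ maximize
$$\sum_{r\in N_j(x)}\{Y_r(o_r+z_r^T\beta)-b(o_r+z_r^T\beta)\}, \tag{2.2}$$
and let $U_j[o](x)$ be the first coordinate of $\hat\beta$. We identify a function of coordinate $l$ with its vector of values at $X_{1l},\dots,X_{nl}$.

Backfitting starts from functions $f^0=(f_1^0,\dots,f_p^0)$. Step $t$ visits the coordinate $j=j(t)\equiv t \pmod p$, sets
$$f_j^t=U_j\Big[\sum_{l\ne j}f_l^{t-1}\Big], \tag{2.3}$$
and leaves the other components alone. A *sweep* is $p$ consecutive steps.

## 2.3. Additive Constants.

Since $U_j[o+c]=U_j[o]-c$, the algorithm acts on functions modulo constants. A *fixed point* is a tuple that every step leaves unchanged modulo constants.

For a function $\phi$ on $[0,1]$, put $\phi^\circ=\phi-\int\phi$ and $|\phi|_a=\|\phi^\circ\|_{L^a}$ for $a=1,2,\infty$. For a vector $w$, put $\|w\|_n^2=n^{-1}\sum w_r^2$ and $|w|_n=\min_c\|w-c\|_n$. Thus single bars ignore constants. For a tuple we take the maximum over its components.

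# Chapter 3

# Asymptotic Theory For Backfitted Estimates

## 3.1. A Review of Results for Backfitting.

For one covariate, Fan, Heckman and Wand (1995) give the asymptotic bias and variance of local polynomial likelihood estimates.

For least squares, Buja, Hastie and Tibshirani (1989) prove that backfitting converges when the smoothers are symmetric with eigenvalues in $[0,1]$. Running lines are not symmetric. Opsomer and Ruppert (1997), Wand (1999) and Opsomer (2000) analyze local polynomial backfitting under conditions that limit the dependence among the covariates. Kauermann and Opsomer (2003) carry this approach over to local likelihood, and theirs is the closest work to ours. Xia (2009) weakens the convergence conditions for least squares with local constant smoothers. Lee, Mammen and Park (2010) treat quantile backfitting started from a consistent estimate.

Dependence restrictions can be avoided by changing the estimator. Examples are smooth backfitting (Mammen, Linton and Nielsen (1999); Yu, Park and Mammen (2008)) and the two stage method of Horowitz and Mammen (2004). As far as we know, the existing limit theory for kernel backfitting, ordinary or smooth, uses bandwidths with $nh^2\to\infty$. In our notation this means $k\gg\sqrt n$.

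We borrow three ideas.

- The comparison with population projections comes from Mammen, Linton and Nielsen (1999).
- Bounding the population iterates and then using strong convexity follows Carlier's (2022) treatment of the Sinkhorn algorithm.
- Controlling an iteration uniformly through auxiliary runs with data left out is the method of Chen, Fan, Ma and Wang (2019) and Ma, Wang, Chi and Chen (2020).

## 3.2. Assumptions and Results.

We assume the following.

**(A1)** $p\ge2$ is fixed, and $X$ has a Lipschitz, strictly positive density $q$ on $[0,1]^p$, with marginals $q_j$.

**(A2)** $b$ is finite on $\mathbb R$ and $b''>0$.

**(A3)** Each $s_j$ is Hölder of order $\alpha\in(0,2]$. For $\alpha>1$ this means that $s_j'$ is Hölder of order $\alpha-1$.

**(A4)** The spans are deterministic, $\max_jk_j/k$ is bounded, $k/\log n\to\infty$ and $k/n\to0$.

**(A5)** The starting functions are fixed and continuous, for example zero.

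Assumption (A2) covers the normal, logistic and Poisson models. Put
$$\lambda=\log n,\qquad \tau=(\lambda/k+h)^{1/2},\qquad e=(\lambda/k)^{1/2}+h^\alpha .$$
Both $\tau$ and $e$ tend to zero.

**Theorem 1.** *Assume (A1)–(A5). There are constants $\rho<1$ and $C$ such that the following holds with probability tending to one. Every local fit in (2.3) exists and is unique, and there is a fixed point $\hat s$, normalized by $\int\hat s_j=0$, such that for all $t$*
$$|f^t-\hat s|_n\le C\rho^t,\qquad |f^t-\hat s|_\infty\le Ch^{-1/2}\rho^t, \tag{3.1}$$
$$\max_j\|\hat s_j-s_j\|_\infty\le Ce. \tag{3.2}$$
*Any two starts satisfying (A5) give the same limit with probability tending to one.*

To describe the distribution of $\hat s$, let $o^*_r=\theta_r-s_j(X_{rj})$ be the true offsets for coordinate $j$. Then $\tilde s_j=U_j[o^*]$ is the single covariate estimate that we would use if everything except $s_j$ were known. Define
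$$H=\frac1k\sum_{r\in N_j(x)}v_rz_rz_r^T,\qquad a_r(x)=\frac{v_r}k(1,0)H^{-1}z_r,\qquad A_jw(x)=\sum_{r\in N_j(x)}a_r(x)w_r .$$
The noise and the bias of $\tilde s_j$ are, to first order,
$$W_j(x)=\sum_{r\in N_j(x)}a_r(x)\varepsilon_r/v_r,\qquad \pi_j=A_js_j-s_j .$$
Put $V_j(x)=E[v(X)\mid X_j=x]$. For a function $\phi$ of another coordinate $l$, put
$$P_j\phi(x)=E[v(X)\phi(X_l)\mid X_j=x]/V_j(x).$$
Lemma 2 will show that for bounded $\psi$ the system
$$B_j+\sum_{l\ne j}P_jB_l=\psi_j+\text{constant},\qquad \int B_j=0\qquad(j=1,\dots,p) \tag{3.3}$$
has a unique solution. Let $B$ denote the solution for $\psi=\pi$.

**Theorem 2.** *Assume (A1)–(A5). With probability tending to one, for every $j$,*
$$\|\hat s_j-s_j-W_j-B_j\|_\infty\le C(\tau+e)e,\qquad \|B_j\|_\infty\le Ch^\alpha, \tag{3.4}$$
$$\|\hat s_j-\tilde s_j\|_\infty\le C\{(\tau+e)e+h^\alpha\}. \tag{3.5}$$
*Suppose also that $k/\log^2n\to\infty$ and $kh^{2\alpha}=O(1)$. Then for fixed $x_1,\dots,x_p\in(0,1)$,*
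$$\Big(\{k_jV_j(x_j)\}^{1/2}\{\hat s_j(x_j)-s_j(x_j)-B_j(x_j)\}\Big)_{j\le p}\ \xrightarrow{d}\ \mathcal N_p(0,I). \tag{3.6}$$
*If $kh^{2\alpha}\to0$, then $B$ may be omitted from (3.6). If $\alpha=2$ and the $s_j''$ are continuous, then $B$ may be replaced by the solution $B^*$ of (3.3) for*
$$\psi_j=(k_j/n)^2s_j''/(24q_j^2). \tag{3.7}$$

**Proposition 3.** *In the logistic model under (A1)–(A3), there is $c>0$ such that, if $k_1\le c\log n$, the first step of the algorithm is undefined with probability tending to one.*

The proofs occupy Sections 3.3–3.8. We call an event *likely* if its probability tends to one. We work with large $n$, on the intersection of finitely many likely events. The letters $c,C$ denote positive constants that do not depend on $n$, on $t$, or on the window.

## 3.3. A Single Local Fit.

Cut $[0,1]$ into $\lceil1/h\rceil$ equal cells. A *slab of direction $j$* is the set $S$ of observations whose $j$th coordinate lies in a given cell. Deleting one slab gives a *reduced sample*. We shall also run the algorithm on each reduced sample, with the same $m_j$, $h$ and starting functions.

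By (A2), the errors are uniformly subexponential given $X$. Bernstein's inequality, with a union bound over endpoints on a grid of mesh $1/n$, makes the following likely. For all intervals $J,J'\subset[0,1]$ and all $l\ne j$,
$$cn|J|-C\lambda\le\#\{r:X_{rj}\in J\}\le\sum_{X_{rj}\in J}(1+|\varepsilon_r|)\le C(n|J|+\lambda), \tag{3.8}$$
$$\sum_{X_{rj}\in J,\ X_{rl}\in J'}(1+|\varepsilon_r|)\le C(n|J||J'|+\lambda). \tag{3.9}$$
When $J$ and $J'$ have length $O(h)$, the bound in (3.9) is $O(\tau^2k)$.

It follows that every window at $x$, in the full sample or a reduced one, has between $ck$ and $Ck$ points, all within $C_0h$ of $x$ for some constant $C_0$. An interval of length $ch$, with $c$ small, holds at most half of these points. Hence the eigenvalues of $k^{-1}\sum z_rz_r^T$ lie in $[c,C]$.

Next let $Q$ be the set of observations in a rectangle in at most two coordinates, and suppose their $j$th coordinates are within $C_0h$ of $x$. It is likely that, for all such $Q$ and $x$,
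$$\Big|\sum_{r\in Q}z_r(x)\varepsilon_r\Big|\le C\{(\lambda\,\#Q)^{1/2}+\lambda\}. \tag{3.10}$$
To see this, condition on the covariates and apply Bernstein's inequality to the $O(n^4)$ possible sets. It suffices to use one $x$ for each set, since changing $x$ applies a bounded linear map to the $z_r$. In particular, $k^{-1}\sum z_r\varepsilon_r=O((\lambda/k)^{1/2})$ in every full or reduced window.

A *window operator* of direction $j$ is a map $\bar Aw(x)=\sum_{r\in N_j(x)}\bar a_r(x)w_r$ with $|\bar a_r(x)|\le C/k$. The Cauchy–Schwarz inequality and (3.8) give
$$\|\bar Aw\|_n+\|\bar Aw\|_{L^2}\le C\|w\|_n,\qquad \|\bar Aw\|_\infty\le C\min(\|w\|_\infty,\ h^{-1/2}\|w\|_n). \tag{3.11}$$
The operator $A_j$ is a window operator, and it reproduces linear functions of coordinate $j$.

Put $\beta^*=(s_j(x),hs_j'(x))^T$ if $\alpha>1$, and $\beta^*=(s_j(x),0)^T$ otherwise. Write the score as $G(\beta)=k^{-1}\sum z_r\{Y_r-b'(o_r+z_r^T\beta)\}$, the sum being over the window.

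**Lemma 1.** *Let the offsets $o,o'$ be bounded by $M$. The constants below may depend on $M$.*

*(a) In every full or reduced window, $\hat\beta$ exists, is unique and is bounded. For $\beta$ in a fixed bounded set, $|\hat\beta-\beta|\le C|G(\beta)|$.*

*(b) In every such window, $|\hat\beta-\beta^*|\le C\{e+k^{-1}\sum|o_r-o_r^*|\}$.*

*(c) $U_j[o]-U_j[o']=-\bar A(o-o')$, where $\bar A$ is a window operator that reproduces constants. If $o$ and $o'$ are uniformly within $\delta$ of $o^*$, the entries of $\bar A-A_j$ are at most $C(\delta+e)/k$.*

*(d) Uniformly in $x$, $\tilde s_j-s_j=W_j+\pi_j+O(e^2)$ and $\pi_j=O(h^\alpha)$.*

*Proof.* Since $\theta(X)$ is bounded and $b'$ is strictly increasing,
$$b(y)-b'(\theta(X))y\ge c|y|-C\qquad(y\in\mathbb R). \tag{3.12}$$
The eigenvalue bound and the boundedness of $z_r$ give $k^{-1}\sum|z_r^T\beta|\ge c|\beta|$. The noise contributes a linear term with coefficient $o(1)$. So, after terms free of $\beta$ are dropped, $-1/k$ times (2.2) is at least $c|\beta|-C$ and is bounded at $\beta=0$. It is also strongly convex on bounded sets. This proves (a).

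Part (b) follows by taking $\beta=\beta^*$ in (a), since $s_j(X_{rj})-z_r^T\beta^*=O(h^\alpha)$.

Let $\hat\eta_r=o_r+z_r^T\hat\beta$. Differentiating the score equation gives
$$\frac{\partial\hat\beta}{\partial o_r}=-\Big(\sum_{r'}b''(\hat\eta_{r'})z_{r'}z_{r'}^T\Big)^{-1}z_rb''(\hat\eta_r).$$
Integrating along the segment from $o'$ to $o$ proves the first part of (c). For the second part, (b) gives $\hat\eta_r=\theta_r+O(\delta+e)$ along that segment.

When $o=o^*$, we have $\hat\eta_r-\theta_r=z_r^T\hat\beta-s_j(X_{rj})=O(e)$. Expanding the score equation about $\theta_r$ gives
$$H\hat\beta=k^{-1}\sum z_r\{\varepsilon_r+v_rs_j(X_{rj})\}+O(e^2).$$
This is the expansion in (d). The bound on $\pi_j$ holds because $A_j$ reproduces lines. ∎

## 3.4. The Population Algorithm.

The population version of step $j$ replaces $\phi_j$ by the function whose value at $x$ is the solution $y$ of
$$E[b'(y+O)-b'(\theta(X))\mid X_j=x]=0,\qquad O=\sum_{l\ne j}\phi_l(X_l). \tag{3.13}$$
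Monotonicity gives a unique solution, and it is continuous in $x$. The linearized step is
$$u_j\leftarrow-\sum_{l\ne j}P_ju_l. \tag{3.14}$$
Acting on functions of coordinate $l\ne j$, $P_j$ has a bounded kernel, and
$$\|P_j\phi\|_\infty\le C\|\phi\|_{L^1},\qquad |P_j\phi(x)-P_j\phi(x')|\le C|x-x'|^{\min(\alpha,1)}\|\phi\|_{L^1}. \tag{3.15}$$

**Lemma 2.** *(a) From any continuous start, the iterates of (3.13) satisfy $|\phi^t-s|_\infty\to0$.*

*(b) There is $\rho_0<1$ such that the iterates of (3.14) satisfy $|u^t|_2\le C\rho_0^t|u^0|_2$, whichever coordinate is visited first.*

*(c) The system (3.3) has a unique solution, and $|B|_2\le C|\psi|_2$ and $|B|_\infty\le C|\psi|_\infty$.*

*Proof.* Subtracting an affine function from $b$ does not change (3.13). So assume $b(0)=b'(0)=0$, which makes $b\ge0$. Put $\Phi=\sum_j\phi_j(X_j)$ and
$$K=E\{b(\Phi)-b(\theta)-b'(\theta)(\Phi-\theta)\}.$$
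Each step minimizes $K$ over one component, so $K$ decreases. By (3.12), $E|\Phi|$ stays bounded, and therefore so does $Eb(\Phi)$.

We first bound the iterates uniformly. Before step $j$, move the constant $\int\phi_j$ into another component. Jensen's inequality under Lebesgue measure gives $\int b(O)\le\int b(\Phi)\le C$. By (A1),
$$E[b(O)+|O|\mid X_j=x]\le C\quad\text{for all }x.$$
Let $M=\|\theta\|_\infty$ and $T>M+1$. Convexity and $b\ge0$ give $b'(O-T)\le b(O)/T$. On the event $O\le T-M-1$ we have the better bound $b'(O-T)\le b'(-M-1)<0$. By Markov's inequality,
$$E[b'(O-T)\mid X_j=x]\le b'(-M-1)\Big(1-\frac C{T-M-1}\Big)+\frac CT .$$
For a large fixed $T$ this is below $b'(-M)$, so the solution of (3.13) exceeds $-T$. By symmetry it is below $T$, after enlarging $T$ if necessary. Thus $|\phi^t|_\infty$ is bounded. Since $E|\Phi|$ is bounded, $\Phi$ is uniformly bounded too.

Consequently $K$ is comparable to $\|\Phi-\theta\|^2$, where the norm is that of $L^2(q)$. Let $D^2$ be the sum of the squared norms of the changes in $\Phi$ during a sweep. Strong convexity gives $cD^2\le K_{\rm old}-K_{\rm new}$.

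The function $R_j=E[b'(\Phi)-b'(\theta)\mid X_j]$ vanishes just after step $j$, so $\|R_j\|\le CD$ at the end of the sweep. Centred functions of different coordinates are orthogonal under Lebesgue measure. We can therefore write $\Phi-\theta=\sum_j\xi_j(X_j)$ with $\sum_j\|\xi_j\|\le C\|\Phi-\theta\|$. Then
$$c\|\Phi-\theta\|^2\le E[\{b'(\Phi)-b'(\theta)\}(\Phi-\theta)]=\sum_jE[R_j\xi_j]\le CD\|\Phi-\theta\|.$$
Hence $K_{\rm new}\le C(K_{\rm old}-K_{\rm new})$. So $K$, and with it $|\phi^t-s|_2$, decays geometrically. The mean value theorem in (3.13) shows that the updated component satisfies $|\phi_j-s_j|_\infty\le C\sum_{l\ne j}|\phi_l-s_l|_1$. This proves (a).

For (b), centre the starting functions and repeat the sweep argument with $K=E[v(X)\Phi^2]$, $\Phi=\sum_j u_j(X_j)$ and $R_j=E[v(X)\Phi\mid X_j]$. No uniform bound is needed, because $K$ is quadratic.

For (c), consider the steps $B_j\leftarrow\psi_j-\sum_{l\ne j}P_jB_l$. By (b), a fixed number of sweeps is a contraction on $L^2$ modulo constants. The fixed points of a sweep are the solutions of (3.3). This gives existence, uniqueness and the $L^2$ bound. The uniform bound follows from (3.3) and (3.15). ∎

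## 3.5. Contraction in the Sample.

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). Let $Z_r$ be independent, centred $d_1\times d_2$ matrices with $\|Z_r\|\le R$. Suppose that $\|\sum EZ_rZ_r^T\|$ and $\|\sum EZ_r^TZ_r\|$ are at most $\sigma^2$. Then
$$P\Big(\Big\|\sum Z_r\Big\|\ge y\Big)\le(d_1+d_2)\exp\{-y^2/(2\sigma^2+2Ry/3)\}.$$

**Lemma 3.** *There are $\delta>0$, $\rho<1$ and $C$ for which the following is likely. Let $u^t$ be any sequence of tuples such that, for $t>t_0$, step $t$ changes only component $j=j(t)$ and*
$$u_j^t=-\bar A^t\sum_{l\ne j}u_l^{t-1}+w^t\quad\text{modulo constants}. \tag{3.16}$$
*Here $\bar A^t$ is any window operator of direction $j$ that reproduces constants and has entries within $\delta/k$ of those of $A_j$. Then*
$$|u^t|_n\le C\rho^{t-t_0}|u^{t_0}|_n+C\sum_{t_0<t'\le t}\rho^{t-t'}\|w^{t'}\|_n .$$

*Proof.* Fix $\eta\in(0,1)$ and cut $[0,1]$ into $\nu=\lceil1/(\eta h)\rceil$ equal bins. A *step function* will mean a function that is constant on each bin. We establish two facts.

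*(i) For $l\ne j$, uniformly over step functions $\phi$ of coordinate $l$ with $\|\phi\|_{L^2}\le1$, we have $\|A_j\phi-P_j\phi\|_n\to0$ in probability.*

By (3.15), $A_jP_j\phi-P_j\phi\to0$ uniformly. Since $H^{-1}$ is bounded, it remains to control the sums
$$k^{-1}\sum_{r\in N_j(x)}z_r(x)\,v_r\{\phi(X_{rl})-P_j\phi(X_{rj})\} \tag{3.17}$$
as $x$ runs through the data points.

Condition on all the $j$th coordinates. Represent $\phi$ by its coefficient vector $\mathbf a\in\mathbb R^\nu$ in the orthonormal basis of bin indicators, and write $v_r\{\phi(X_{rl})-P_j\phi(X_{rj})\}=y_r^T\mathbf a$. The vectors $y_r$ are independent and centred, with $|y_r|\le C\nu^{1/2}$ and $Ey_ry_r^T\le CI$.

Let $c_r\in\mathbb R^{2n}$ stack the vectors $k^{-1}z_r(x)1\{r\in N_j(x)\}$ over the data points $x$. Then $|c_r|^2\le C/k$, and $\|\sum c_rc_r^T\|\le C$ by (3.11). The sums (3.17) are the entries of $(\sum c_ry_r^T)\mathbf a$.

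The matrix Bernstein inequality applies with $\sigma^2=C\nu$ and $R=C(\nu/k)^{1/2}$. It makes $\|\sum c_ry_r^T\|\le C(\nu\lambda)^{1/2}$ likely. Dividing by $n^{1/2}$ gives $O(\{\lambda/(\eta k)\}^{1/2})$, which tends to zero.

*(ii) For every $w$ there is a step function $\phi$ with $\|A_lw-\phi\|_n\le C\eta^{1/2}\|w\|_n$ and $\|\phi\|_{L^2}\le C\|w\|_n$. Here $C$ does not depend on $\eta$.*

Let $\phi(x)=A_lw(\bar x)$, where $\bar x$ is the left end of the bin containing $x$. By (3.8), the windows at $x$ and $\bar x$ differ in $O(\eta k)$ points. The vectors $z_r$ and the matrices $H$ at these two points differ by $O(\eta)$. So the matrix with entries $a_r(x)-a_r(\bar x)$, with rows indexed by the data points, has absolute row sums $O(\eta)$ and absolute column sums $O(1)$. Its norm is therefore $O(\eta^{1/2})$. The bound on $\|\phi\|_{L^2}$ follows as in (3.11).

Now take $\bar A^t=A_{j(t)}$ and $w^t=0$, and start from a tuple whose components have $\|\cdot\|_n\le1$. After one sweep, (ii) places the tuple within $C\eta^{1/2}$ of a tuple of step functions with bounded $L^2$ norms. Run (3.14) from these step functions for $T\ge 2p$ further steps. By (3.15), each function so produced is uniformly within $o(1)$ of a step function.

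Using (i) and (3.11) at each step, we find that the sample and population tuples end within $C_T\{\eta^{1/2}+o(1)\}$ of each other in $\|\cdot\|_n$. By Lemma 2(b) and (3.15), the final population tuple has $|\cdot|_\infty\le C\rho_0^T$. Choosing first $T$ and then $\eta$, we conclude that any $T+p$ consecutive steps multiply $|u|_n$ by at most $1/4$.

Replacing each $A_j$ by $\bar A^t$ changes the product of these steps by at most $C_T\delta$ in operator norm. For small $\delta$, the factor is therefore at most $1/2$. Iteration and linearity complete the proof. ∎

Lemma 3 controls only a mean square. To apply it to the nonlinear algorithm, we must keep the iterates uniformly close to $s$. The reduced samples serve this purpose.

## 3.6. Deleting a Slab.

Let $S$ be a slab of direction $j$. Let $g^t$ be the iterates on the reduced sample, and put $u^t=g^t-f^t$. If step $t$ visits coordinate $l$, define
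$$w^t=g_l^t-U_l\Big[\sum_{i\ne l}g_i^{t-1}\Big],$$
where $U_l$ is the update on the full sample. By Lemma 1(c), $u^t$ obeys a recursion of the form (3.16), with window operators that reproduce constants.

**Lemma 4.** *Suppose that $|f^{t'}-s|_\infty$ and $|g^{t'}-s|_\infty$ are at most $E$ for $\max(0,t-p)\le t'<t$, where $e\le E\le M$. Then, with $C$ depending on $M$,*
$$\|w^t\|_n\le CEh^{1/2}. \tag{3.18}$$
*If step $t$ visits $l\ne j$, then also*
$$|u_l^t|_\infty\le C\tau\Big(E+h^{-1/2}\max_{\max(0,t-p)\le t'<t}|u^{t'}|_n\Big). \tag{3.19}$$

*Proof.* Shift the offsets by a constant so that they are within $CE$ of $o^*$. By Lemma 1(b), the full and reduced fits are both within $CE$ of $\beta^*$.

Suppose first that $l=j$. Then $|w^t|\le CE$, and $w^t$ vanishes at distance more than $C_0h$ from the deleted cell. This gives (3.18).

Now let $l\ne j$, and let $N,N'$ be the full and reduced windows at $x$. By (3.9), at most $C\tau^2k$ members of $S$ have $l$th coordinate within $C_0h$ of $x$. The set $N\setminus N'$ consists of such members. The set $N'\setminus N$ is no larger, and it lies in two intervals adjoining $N$. Those intervals contain $O(\tau^2k)$ observations in all, so by (3.8) they have length $O(\tau^2h)$. Hence
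$$\sum_{r\in N\triangle N'}(1+|\varepsilon_r|)\le C\tau^2k. \tag{3.20}$$

The score of $N$, evaluated at the fit from $N'$, equals $k^{-1}\sum_{N\triangle N'}\pm z_r\{\varepsilon_r+O(E)\}$. The noise part is a signed combination of a bounded number of sums (3.10), each over $O(\tau^2k)$ points. Lemma 1(a) now gives
$$|w^t(x)|\le C\{\tau(\lambda/k)^{1/2}+\lambda/k+\tau^2E\}\le C\tau E, \tag{3.21}$$
$$|w^t(x)|\le\frac Ck\sum_{r\in N\triangle N'}(1+|\varepsilon_r|). \tag{3.22}$$

If $k^2\ge n\lambda$, then $\tau^2\le2h$, and (3.21) gives (3.18).

If $k^2<n\lambda$, then $\tau^2\le2E^2$, so $\|w^t\|_\infty\le CE^2$ by (3.20) and (3.22). It then suffices to show that the sum of $|w^t(x)|$ over the data points is $O(k)$. We use (3.22).

Each member of $S$ is removed from $O(k)$ windows, and $\sum_S(1+|\varepsilon_r|)\le Ck$. So removed points contribute $O(k)$.

Let $n_r$ count the members of $S$ whose $l$th coordinate is within $2C_0h$ of $X_{rl}$. Observation $r$ can be added to the window at a data point only if their ranks differ by a number in $(m_l,m_l+n_r]$. It is therefore added at most $2n_r$ times. By (3.8),
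$$\sum_rn_r(1+|\varepsilon_r|)=\sum_{r'\in S}\ \sum_{r:\,|X_{rl}-X_{r'l}|\le2C_0h}(1+|\varepsilon_r|)\le Ck^2 .$$
So added points also contribute $O(k)$, and (3.18) is proved.

For (3.19), let $\bar A_l$ and $\bar A_i$ be window operators of different directions. By (3.9), each entry of $\bar A_l\bar A_i$ is $O(\tau^2/k)$. Its absolute row sums are bounded. Thus
$$\|\bar A_l\bar A_iw\|_\infty\le C\tau h^{-1/2}\|w\|_n. \tag{3.23}$$
In the recursion for $u_l^t$, substitute for each $u_i$, $i\ne l$, its most recent update. A component that has not yet been updated is zero. Three kinds of term result.

- The products of two window operators are bounded by (3.23).
- The term $w^t$, and the terms $\bar A_lw^{t'}$ from steps with $i\ne j$, are $O(\tau E)$ by (3.21).
- The term $\bar A_lw^{t'}$ from the step with $i=j$ is $O(\tau^2E)$ by (3.9), because this $w^{t'}$ is $O(E)$ and is supported on an interval of length $O(h)$.

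These bounds prove (3.19). ∎

The point of deleting $S$ is that $g^t$ does not depend on it. For $l\ne j$, put $\gamma=(g_l^t-s_l)^\circ$, with $\gamma=0$ if the reduced run is undefined. Condition on all the $j$th coordinates and on all observations outside $S$. Then $\gamma$ is fixed, and the $X_r$ with $r\in S$ are independent. Each $X_{rl}$ has a bounded conditional density.

Hoeffding's inequality and a union bound make the following likely, simultaneously for all slabs, all $l\ne j$ and all $t\le n$:
$$\frac1k\sum_{r\in S}|\gamma(X_{rl})|\le C\|\gamma\|_{L^1}+C\tau\|\gamma\|_\infty, \tag{3.24}$$
$$\Big|\frac1k\sum_{r\in S\cap N_j(x)}z_r(x)v_r\{\gamma(X_{rl})-P_j\gamma(X_{rj})\}\Big|\le C\tau\|\gamma\|_\infty\quad\text{for all }x. \tag{3.25}$$
In (3.25) the summands are conditionally centred. There are $O(n^2)$ possible index sets, and the dependence on $x$ is handled as in (3.10).

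## 3.7. Convergence of the Algorithm.

We now prove Theorem 1. Let $E_t$ be the largest of $|f^t-s|_\infty$ and the numbers $|g^t-s|_\infty$ over all slabs.

### 3.7.1. The First Few Sweeps

By Lemma 1(a), over any fixed number of steps all the runs exist and are bounded. We claim that $|f^t-\phi^t|_\infty\to0$ in probability for each fixed $t$, where $\phi^t$ is the population run from the same start.

Suppose this holds at time $t-1$. By Lemma 1(c) we may replace the sample offsets by the population offsets $O$, at a cost of $o_P(1)$. By uniform continuity, the score at $(\phi_j^t(x),0)^T$ is then
$$k^{-1}\sum_{r\in N_j(x)}z_r\{\varepsilon_r+b'(\theta_r)-b'(O_r+\phi_j^t(X_{rj}))\}+o(1).$$
By (3.13), the summands are centred given the $j$th coordinates. Bernstein's inequality and a union bound over windows show that the score is uniformly $o_P(1)$. Lemma 1(a) proves the claim.

Over a fixed number of steps, (3.11) and (3.18) give $|u^t|_n=O(h^{1/2})$ for every slab. So (3.19) gives $|u_l^t|_\infty=O(\tau)$ whenever $l$ is not the direction of the slab. Lemma 1(b) bounds the error of the remaining component of $g^t$ by a constant times $e$ plus the errors of the others at its last update.

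Together with Lemma 2(a), this shows that for every $\delta_0>0$ there are $T_0$ and $C'$ making the following likely:
$$E_t\le\delta_0\quad(T_0-2p\le t\le T_0),\qquad |u^t|_n\le C'h^{1/2}\quad(t\le T_0,\text{ all slabs}). \tag{3.26}$$

### 3.7.2. Staying Close to the Truth

Take $\rho$ from Lemma 3 and fix $\rho_1\in(\rho,1)$. Put
$$e_t=L(\delta_0\rho_1^{t-T_0}+e).$$
We choose $L\ge\rho_1^{-p}$ below. We then choose $\delta_0$ so small that errors of size $e_{T_0-2p}$ are below one and, through Lemma 1(c), give operators that satisfy the hypothesis of Lemma 3. In this subsection $C$ does not depend on $L$, $\delta_0$ or $T_0$, while $C'$ may.

We show by induction that $E_t\le e_t$ for $T_0-2p\le t\le n$. By (3.26) this holds through $T_0$. Suppose it holds through some $t$ with $T_0\le t<n$.

First, $f-s$ obeys (3.16) with forcing term $\tilde s_j-s_j$, which is $O(e)$ by Lemma 1(b). Lemma 3 gives $|f^{t'}-s|_n\le Ce_{t'}/L$ for $T_0-2p\le t'\le t$. Now apply Lemma 1(b) to the latest update of each component, and integrate over $x$. This gives
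$$|f^t-s|_1\le Ce_t/L. \tag{3.27}$$

Second, Lemma 3, (3.18) and (3.26) give $|u^{t'}|_n\le C'h^{1/2}e_{t'}$ for the same $t'$ and every slab. Here we use $\rho<\rho_1$ to sum the forcing terms. By (3.19),
$$|u_l^t|_\infty+|u_l^{t+1}|_\infty\le C'\tau e_t\quad\text{whenever $l$ is not the direction of the slab.} \tag{3.28}$$

Third, let step $t+1$ visit coordinate $j$, and let $S$ be any slab of direction $j$. Combining (3.24), (3.27) and (3.28), we have for $l\ne j$
$$\frac1k\sum_{r\in S}\big|(f_l^t-s_l)^\circ(X_{rl})\big|\le(C/L+C'\tau)e_t .$$
Every full or reduced window of direction $j$ is covered by a bounded number of such slabs. So Lemma 1(b) gives
$$|f_j^{t+1}-s_j|_\infty\le(C/L+C'\tau)e_t. \tag{3.29}$$

The same bound holds for $g_j^{t+1}$ in every reduced run. If the deleted slab has direction $j$, then by (3.28) the offsets of that run differ from those of $f$ by at most $C'\tau e_t$, up to a constant, and Lemma 1(b) applies again. If the slab has another direction, (3.28) applies directly to $g_j^{t+1}-f_j^{t+1}$.

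Choose $L$ so that $C/L\le\rho_1^p/2$. For large $n$, the new component of every run then has error at most $\rho_1^pe_t\le e_{t+p}$. It therefore satisfies the required bound until it is next updated. A component not yet updated since $T_0$ has error at most $\delta_0\le e_{T_0+p}$. This completes the induction.

### 3.7.3. The Limit

Put $D^t=f^t-f^{t-p}$. As long as the iterates stay close to $s$, this difference obeys (3.16) without a forcing term. Lemma 3 and (3.11) give
$$|D^t|_n\le C\rho^t,\qquad |D^t|_\infty\le Ch^{-1/2}\rho^t .$$
The change made at step $t$ is one component of $D^t$.

At time $n$ the uniform error is $O(e)$. The bounds on all later changes sum to $O(n^{1/2}\rho^n)=o(e)$. By induction the iterates therefore stay close to $s$ for ever, and the displayed bounds hold for all $t\ge p$. Summing them proves convergence, (3.1) and (3.2). The limit is a fixed point by Lemma 1(c).

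Finally, the difference between two fixed points within $O(e)$ of $s$ is a stationary solution of (3.16) without forcing. By Lemma 3, its components are constant on the sample. The two fixed points then have the same offsets up to constants, so they agree modulo constants. ∎

## 3.8. The Distribution of the Estimates.

We prove Theorem 2. Put $d_l=\hat s_l-s_l$ and $\Delta=(\tau+e)e$. The fixed point equation and Lemma 1(c),(d) give, uniformly and modulo constants,
$$d_j+\sum_{l\ne j}A_jd_l=W_j+\pi_j+O(e^2). \tag{3.30}$$

We first replace $A_jd_l$ by $P_jd_l$. Split $N_j(x)$ among the boundedly many slabs of direction $j$ that it meets. For each slab take the function $\gamma$ at time $t=n$. By (3.1) and (3.28), the latter used at $t=n-1$, we have $\|\gamma-d_l\|_\infty\le C\tau e$ and $\|\gamma\|_\infty\le Ce$. So (3.25) gives
$$\|A_j(d_l-P_jd_l)\|_\infty\le C\tau e.$$
By (3.15), $A_jP_jd_l-P_jd_l=O(h^{\min(\alpha,1)}e)=O(\Delta)$. Thus (3.30) becomes
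$$d_j+\sum_{l\ne j}P_jd_l=W_j+\pi_j+O(\Delta). \tag{3.31}$$

Each $\varepsilon_r$ enters $W_l(x)$ with a coefficient $O(1/k)$, and only for $x$ in a set of length $O(h)$. Hence $P_jW_l(x)$ and $\int W_l$ are linear in the errors, with coefficients $O(1/n)$ that depend only on the covariates. Apply Bernstein's inequality on a grid of polynomial size, and use (3.15) between grid points. It is then likely that
$$\|P_jW_l\|_\infty+\Big|\int W_l\Big|\le C(\lambda/n)^{1/2}\le C\tau e .$$
So $d-W^\circ-B$ solves (3.3) with a right side that is uniformly $O(\Delta)$. Lemma 2(c) and Lemma 1(d) now give (3.4) and (3.5).

For (3.6), the additional conditions imply $e=O((\lambda/k)^{1/2})$ and $h=O(n^{-1/(2\alpha+1)})$. Therefore
$$k^{1/2}\Delta\le C\{\lambda k^{-1/2}+(h\lambda)^{1/2}\}\to0,$$
and it remains to study $W_j(x_j)$.

Fix an interior point $x$ and let $\omega=k_j/\{2nq_j(x)\}$, the asymptotic half-width of its window. The law of large numbers gives, for $a=0,1,2,3$,
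$$\frac1{k_j}\sum_{r\in N_j(x)}v_r\Big(\frac{X_{rj}-x}\omega\Big)^a\ \xrightarrow{P}\ \frac{V_j(x)}2\int_{-1}^1y^a\,dy. \tag{3.32}$$
It follows that the variance of $W_j(x)$, given the covariates, is
$$k^{-1}(1,0)H^{-1}(1,0)^T=\frac{1+o_P(1)}{k_jV_j(x)}.$$
For $l\ne j$, (3.9) shows that the conditional covariance of $W_j(x_j)$ and $W_l(x_l)$ is $O(\tau^2/k)$. Each sum has $O(k)$ terms with coefficients $O(1/k)$, and the errors have bounded third moments. Lyapunov's theorem, applied conditionally to linear combinations, proves (3.6). If $kh^{2\alpha}\to0$, then $k^{1/2}\|B_j\|_\infty\to0$ in probability.

Suppose finally that $\alpha=2$ and the $s_j''$ are continuous. Taylor's theorem and (3.32) give, at each interior point,
$$\pi_j(x)=s_j''(x)\omega^2/6+o_P(h^2)=\psi_j(x)+o_P(h^2),$$
with $\psi_j$ as in (3.7). On our likely event $h^{-2}\pi_j$ is uniformly bounded, so dominated convergence gives $\|\pi_j-\psi_j\|_{L^2}=o_P(h^2)$. By Lemma 2(c), $|B-B^*|_2=o_P(h^2)$. Equations (3.3) and (3.15) then give $B_j(x)-B_j^*(x)=o_P(h^2)$ at each interior point. Since $k^{1/2}h^2$ is bounded, Theorem 2 follows. ∎

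To prove Proposition 3, note that $P(Y=0\mid X)\ge\kappa$ for some $\kappa\in(0,1)$. There are $\lfloor n/k_1\rfloor$ disjoint windows of direction 1 centred at data points. If all the responses in one of them are zero, then (2.2) has no maximizer there. Given the covariates, the probability that this happens in none of them is at most $\exp\{-\lfloor n/k_1\rfloor\kappa^{k_1}\}$. This tends to zero when $c\log(1/\kappa)<1$. ∎

## 3.9. Some Remarks.

- Tibshirani's shrinkage condition is $kh^2\to0$ in our notation, and he assumes a bounded derivative. This is the case $\alpha=1$ of Theorem 2, in which $B$ can be omitted. The theorem also covers rougher components. For twice continuously differentiable components it covers the optimal span $k\asymp n^{4/5}$.

- With $k\asymp(n^{2\alpha}\log n)^{1/(2\alpha+1)}$, the bound (3.2) is of order $(\log n/n)^{\alpha/(2\alpha+1)}$. This is the optimal uniform rate for a single covariate (Stone (1982)). It is attained here for every $\alpha\in(0,2]$.

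- The asymptotic variance is that of the estimate with the other components known, but the bias generally is not. It is passed between components through (3.3), as Opsomer and Ruppert (1997) found for least squares. Local linear smooth backfitting has an advantage in this respect.

- The theorems concern centred components, since the constants are not identified. The fitted predictor $\sum_jf_j^t$ at the end of a sweep is a continuous function of the centred components, so it also converges along complete sweeps.

# Chapter 4

# Closing Remarks

The single covariate limit theorem carries over to backfitting in its original form, with running lines, nearest neighborhoods and a start at zero.

Our setting is narrower than Tibshirani's in two respects. We use a random design with a positive density, and we require the span to grow at a minimum rate. Proposition 3 shows that some such rate is unavoidable, because backfitting needs a fit in every window. We have not proved normality for spans between the orders $\log n$ and $\log^2n$. We have also not treated a growing number of covariates, spans chosen from the data, or the proportional hazards model.
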